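\documentclass[onecolumn,amsmath,amssymb,nofootinbib]{revtex4}
\usepackage{amsthm}
\newcommand{\cN}{{\cal N}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A threshold for the $(c,d)$ classes of an ergodic system, and its derivation from the spectrum in the Gaussian case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hanel and Thurner sort the entropies $S_g=\sum_i g(p_i)$ by two scaling exponents $(c,d)$, and assign to a system the exponents of its extensive entropy. We ask how much of this assignment belongs to the system, when the states are the length-$N$ records of a finite-valued observable of a stationary ergodic dynamics. We treat all classes with $c<1$ or $d>1$. If an aperiodic observable has $S_g=o(N)$, a change on a set of arbitrarily small probability makes $S_g/N$ converge to any prescribed positive number. In particular, a single irrational rotation has binary generating observables in every one of these classes. What is intrinsic is a threshold: the classes that are extensive for a dense set of observables form an interval, which starts next to the Boltzmann--Gibbs class. Every class in the range is the threshold of some system. For a Gaussian system whose spectral measure is non-atomic and has packing dimension $D>0$, the threshold is $(1,1/D)$. The underlying lower bound holds for every generating observable, however nonlinear. We do not decide in general whether the class at the threshold is attained.
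\end{abstract}

\maketitle

Hanel and Thurner \cite{HT} classify the trace-form entropies that obey the first three Khinchin axioms by two exponents $(c,d)$. They propose that each large statistical system has exactly one such pair, namely that of the entropy which is extensive for it. This idea has been applied to correlated binary sequences and random walks, whose states are the records of $N$ steps \cite{HT2}. It has since been extended to a hierarchy of further exponents \cite{KHT}; see \cite{Korbel} for a recent account.

A record depends on the system and also on the quantity that is recorded. For Boltzmann--Gibbs (BG) entropy this causes no difficulty. By the Kolmogorov--Sinai theorem, all observables whose complete records determine the state have the same entropy per step. The natural strengthening of \cite{HT} would be a theorem of this kind for the other classes. We show that it fails, and we identify what can be kept.

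The closest earlier results are one-sided. Blume \cite{Blume} showed that every aperiodic system has a binary observable whose BG entropy outgrows any given sublinear sequence. Falniowski \cite{Fal} proved that $\limsup S_g/N$ can be made at least as large as any given number whenever $g(x)/(x\ln(1/x))\to\infty$; see \cite{TV} for R\'enyi entropies and \cite{Fal2} for convergence rates. These statements give no upper bound on $S_g$, so they do not produce an extensive entropy or place an observable in a class. Invariants for subexponential growth were obtained by Katok and Thouvenot \cite{KT} and by Ferenczi \cite{Fer}, who count records up to a small fraction of errors; see the survey \cite{KKW}. This slow entropy bounds the entropy of records from below. It does not bound it from above, as an example of Adams shows \cite[Prop.~6.2]{Adams}.

We first obtain exact extensivity, with prescribed $g$ and prescribed entropy per step, inside any ergodic system with an aperiodic observable for which $S_g=o(N)$. This reduces the dependence on the observable to a single threshold. We then show that all classes with $c<1$ or $d>1$ occur as thresholds, and compute the threshold of Gaussian systems. Formal statements and proofs are in the Supplementary Information (SI).

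\section{Observables and the order of the classes}

A {\em system} is a standard probability space $(\Omega,\mu)$ with an invertible, measure-preserving, ergodic map $T$. An {\em observable} is a measurable function $P$ with finitely many values, which we label by nonnegative integers. We write $P_t=P\circ T^t$. If $p(w)$ is the probability that $(P_0,\dots,P_{N-1})$ equals the word $w$, we put
\begin{equation}
S_g(P,N)=\sum_w g(p(w)).
\end{equation}
We call $S_g$ {\em extensive} for $P$ if $S_g(P,N)/N$ has a limit in $(0,\infty)$, and {\em subextensive} if the limit is $0$.

The distance between two observables is $\mu(P\ne Q)$. A {\em block code} of $P$ is a function of $P_{-\rho},\dots,P_\rho$ for some $\rho$. An observable is a {\em generator} if the $P_t$, $t\in\mathbb Z$, generate all events; equivalently, its block codes are dense. It is {\em aperiodic} if the sequence $(P_t)$ is not almost surely periodic.

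A function $g$ is {\em admissible} if it is continuous and concave on $[0,1]$, vanishes at $0$, and is positive for small $x>0$. It has class $(c,d)$ if it obeys the scaling laws of \cite{HT},
\begin{equation}
\lim_{x\to0}\frac{g(zx)}{g(x)}=z^c\quad(0<z<1),\qquad
\lim_{x\to0}\frac{g(x^{1+a})}{x^{ac}g(x)}=(1+a)^d\quad(a>0).
\label{laws}
\end{equation}
In that case $g(x)=x^c(\ln(1/x))^{d+o(1)}$. The largest entropy on $W$ states is $\hat S_g(W)=Wg(1/W)$. Since the number of words grows at most exponentially, the classes $(1,d)$ with $d<1$ are never extensive here. Apart from the BG class $(1,1)$ this leaves
\begin{equation}
\cN=\{(c,d):0<c<1,\ d\in\mathbb R\}\cup\{(1,d):d>1\}.
\end{equation}
We order $\cN$ by writing $(c,d)\prec(c',d')$ if $c>c'$, or if $c=c'$ and $d<d'$. Then $g(x)/g'(x)\to0$ for members $g,g'$ of the two classes. Earlier classes are nearer to BG and correspond to faster growth of phase space.

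\section{Changing the class by a small change of the observable}

Let $g$ have its class in $\cN$, and let $P$ be an aperiodic observable for which $S_g$ is subextensive. For any $s,\delta>0$ there is an observable $Q$ of the same system with
\begin{equation}
\mu(P\ne Q)<\delta,\qquad \lim_{N\to\infty}\frac{S_g(Q,N)}{N}=s
\label{main}
\end{equation}
(SI, Theorem 1). For $c=1$ the records of $Q$ can also be made asymptotically equiprobable, in the sense of Shannon and McMillan. If $H(N)$ solves $\hat S_g(e^{H(N)})=sN$, then
\begin{equation}
\frac{-\ln p(Q_0,\dots,Q_{N-1})}{H(N)}\to1\quad\hbox{in probability}.
\label{aep}
\end{equation}

The proof first disturbs $P$ by infinitely many independent periodic noises, tuned to produce the entropy $sN$. An observable has no access to outside randomness, so each noise must then be imitated by a function of the state. This requires a clock that decides when the noise switches, and the clock has an entropy of its own. Unlike BG entropy, $S_g$ is not subadditive under joining observables, so this cost cannot simply be added. SI Lemma 1 shows that a suitable clock costs at most $\eta N$, for all $N$ simultaneously and with $\eta$ as small as desired.

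\section{Classification of ergodic systems by thresholds}

Call $g$ {\em attainable} in a system if $S_g$ is extensive for a dense set of observables. Then any measurement can be made extensive by altering its outcome with arbitrarily small probability. The definition singles out no observable, so isomorphic systems have the same attainable entropies.

An observable that is extensive for one class is subextensive for all earlier classes. By Eq.~(\ref{main}), if one member of a class in $\cN$ is attainable, then every member of every earlier class in $\cN$ is attainable, with every value of $s$ (SI, Corollary 1). The classes with an attainable member therefore form an initial segment of $\cN$, possibly empty or all of $\cN$. We call its end the {\em threshold} of the system.

No class is excluded as a threshold. For each $(c,d)\in\cN$ we construct a system in which all earlier classes are attainable and no later class is (SI, Theorem 2). In this system no entropy of a later class is extensive for any generator. Thus both exponents, including the logarithmic correction $d$ at $c<1$, do distinguish systems once they are read as a threshold. The examples are generalized Morse sequences in the sense of Keane \cite{Keane}, and their lower bound uses the counting with errors of \cite{KT,Fer}.

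\section{The derivation of the threshold for Gaussian systems}

Let $(X_t)$ be a real centered stationary Gaussian sequence with
\begin{equation}
\langle X_tX_0\rangle=\int e^{it\theta}\,d\sigma(\theta),
\end{equation}
where $\sigma$ is a symmetric non-atomic probability measure on the circle. One may think of a coordinate of an infinite harmonic lattice in equilibrium, sampled at unit times. The shift on such sequences is weakly mixing, and in particular ergodic \cite{CFS}.

The upper box dimension of a set is $\limsup_{r\to0}\ln n(r)/\ln(1/r)$, where $n(r)$ is the least number of arcs of length $r$ that cover it. The (upper) {\em packing dimension} $D$ of $\sigma$ is the infimum of all $\beta$ such that $\sigma$ is carried by countably many closed sets of upper box dimension at most $\beta$ \cite{Falconer}. We prove that every generator $Q$ satisfies
\begin{equation}
\limsup_{N\to\infty}\frac{\ln S_{\rm BG}(Q,N)}{\ln N}\ge D,
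\label{lower}
\end{equation}
and that for $D>0$ the threshold is
\begin{equation}
(c,d)=(1,1/D)
\label{gauss}
\end{equation}
(SI, Theorem 3). For $D=1$ this means that no class in $\cN$ is attainable.

An arbitrary nonlinear observable mixes frequencies, and nothing is known about the spectrum of its error except the total mass. A covering argument nevertheless gives a set of frequencies around which the signal exceeds the error at every resolution. Each resolved band then contributes one bit. Packing dimensions enter in an analogous way in lower bounds on the spreading of quantum wave packets \cite{GSB}.

\section{Special cases of thresholds}

\begin{itemize}
\item An irrational rotation of the circle describes one harmonic oscillator at fixed energy, sampled at incommensurate times. For every $g$ with class in $\cN$ and every $s>0$, it has a binary generator with $S_g/N\to s$ (SI, Corollary 2). Hence one oscillator produces binary processes in all Tsallis classes $(q,0)$ with $0<q<1$ and in all stretched exponential classes $(1,d)$ with $d>1$. Any two of these processes are invertible stationary recodings of each other.

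\item If $\sigma$ is the middle-thirds Cantor measure on $[-1,1]$, then $D=\ln2/\ln3$. The classes $(1,d)$ with $1<d<\ln3/\ln2$ are attainable. No entropy with larger $d$, and none with $c<1$, is extensive for any generator.
\end{itemize}

\begin{table}[h]
\caption{Attainable classes within $\cN$. Each entry applies to every member of the class.}
\begin{tabular}{l|l|l}
system & attainable & not attainable\\ \hline
irrational rotation & all & none\\
Morse system of Theorem 2 & classes $\prec(c,d)$ & classes $\succ(c,d)$\\
Gaussian, $\sigma$ non-atomic, $D>0$ & $c=1$, $1<d<1/D$ & $c<1$, or $c=1$ and $d>1/D$
\end{tabular}
\end{table}

\section{A note on counting states and on Lesche stability}

Classes are often assigned through the number $W(N)$ of possible records \cite{HT2,KHT}. Since $S_g(Q,N)\le\hat S_g(W(N))$, our lower bounds hold for that convention as well. Equation~(\ref{main}) concerns the actual probabilities, and makes no claim about $W(N)$.

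Equation~(\ref{main}) does not conflict with the Lesche stability discussed in \cite{HT}. That criterion measures a change of entropy against its maximum over all words. For classes in $\cN$ this maximum grows faster than $N$, so changes of order $N$ go undetected.

\section{Discussion}

For ergodic time series, the statement that a system has one pair $(c,d)$ cannot be made independent of the observable. It fails even for binary generators of a rotation. It can be replaced by a one-sided statement: the system fixes a threshold, and all classes of $\cN$ before it can be reached by the choice of observable. For Gaussian systems with $D>0$, Eq.~(\ref{gauss}) identifies the exponent $d$ of the threshold with the inverse dimension of the spectrum.

Three limitations remain. We do not decide in general which members of the threshold class are attainable. For $c<1$ the construction relies on rare words, and we claim no analogue of Eq.~(\ref{aep}). Finally, we show that a generator can be kept a generator for $c=1$ and in the case of the half-circle observable of a rotation, but not for general systems with $c<1$.

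\newpage
\section*{\LARGE Supplementary Information}

We use standard facts on regular variation \cite[Secs.~1.3--1.5]{BGT}. If $f$ is regularly varying with index $\alpha$, then $f(x)=x^{\alpha+o(1)}$. If $\alpha>0$, its generalized inverse is regularly varying with index $1/\alpha$. If $0<\alpha<1$, Karamata's theorem gives
\begin{equation}
\int^N f(x)\frac{dx}{x}\sim\frac{f(N)}{\alpha},\qquad
N\int_N^\infty f(x)\frac{dx}{x^2}\sim\frac{f(N)}{1-\alpha}.
\label{kar}
\end{equation}
The second law in Eq.~(\ref{laws}) says that $e^{cu}g(e^{-u})$ is regularly varying in $u$ with index $d$. This gives $g(x)=x^c(\ln(1/x))^{d+o(1)}$.

Throughout, $g$ is admissible with class in $\cN$. Choose a small $x_0$ such that $g$ increases on $[0,2x_0]$, and replace $g(x)$ by $g(\min(x,x_0))$. At most $1/x_0$ probabilities exceed $x_0$, so $S_g$ changes by a bounded amount, which affects none of our statements. We may thus assume that $g$ is concave and nondecreasing on $[0,\infty)$. Put
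\[
\psi(u)=\hat S_g(e^u),\qquad\hbox{so that}\qquad S_g[p]=\sum_w p(w)\,\psi(-\ln p(w)).
\]

\section*{Proposition 1}

{\bf Proposition 1:}
(i) $S_g$ is subadditive on nonnegative weight vectors. Splitting states does not decrease $S_g$, and splitting each state into at most $K$ parts multiplies it by at most $K$.

(ii) Weights of total mass at most $b$ on $M$ states contribute at most $Mg(b/M)$.

(iii) $\hat S_g$ is nondecreasing, $\hat S_g(\lambda W)\le\lambda\hat S_g(W)$ for $\lambda\ge1$, and $\hat S_g(W)=o(W)$.

(iv) If $g/g'\to0$ at $0$, then $S_g\le\eps S_{g'}+C_\eps$ for every $\eps>0$.

(v) If $P$ is a block code of $R$, then $S_g(P,N)\le S_g((R,P),N)\le S_g(R,N+2\rho)$ for some $\rho$.

\begin{proof}
Concavity and $g(0)=0$ make $g(x)/x$ nonincreasing, and hence $g$ subadditive. Together with monotonicity and continuity at $0$, this gives (i) and (iii). Part (ii) is Jensen's inequality. For (iv), only boundedly many probabilities lie outside an interval near $0$ on which $g\le\eps g'$. Part (v) follows from (i) and stationarity.
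\end{proof}

\section*{Lemma 1 on imitating periodic noise, and its proof}

Cutting a sequence at the occurrences of a rare word is the usual marker method of symbolic dynamics; see e.g.\ \cite{Krieger}. What we need in addition is the uniform bound (b).

{\bf Lemma 1:} Let $R$ be an aperiodic observable with $S_g(R,N)=o(N)$. Let $\cY$ be a shift-invariant set of $K<\infty$ two-sided sequences, and let $\nu$ be a shift-invariant probability on $\cY$. For every $n$ and $\eta>0$ there is an observable $Y$ such that

(a) the law of $(R_t,Y_t)_{0\le t<n}$ is within $\eta$, in $\ell^1$, of the product of the corresponding laws of $R$ and $\nu$;

(b) $S_g((R,Y),N)\le K^2\,(S_g(R,N)+\eta N)$ for all $N\ge1$;

(c) $S_g((R,Y),N)=o(N)$.

\begin{proof}
{\em A marker word.} By ergodicity and aperiodicity, $R$ has a one-sided record that is not periodic and all of whose prefixes have positive probability. The least period $\pi(L)$ of its prefix of length $L$ is nondecreasing and unbounded. The Fine--Wilf theorem \cite{FW} implies that a word with periods $p,q$ and length at least $p+q$ has period $\gcd(p,q)$.

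Suppose that $\pi(L)>\pi(L-1)$. If $\pi(L)+\pi(L-1)\le L-1$, then $\pi(L-1)$ divides $\pi(L)$. It is then also a period of the longer prefix, a contradiction. Hence $\pi(L)>L/2$. So for arbitrarily large $L$ there is a word of length $L$ and positive probability whose occurrences are more than $L/2$ apart.

{\em Tiles.} Fix an integer $J$ and such a word with $L\ge2J$. The starting points of its occurrences cut $\mathbb Z$ into finite gaps. Call a length $G$ heavy if the origin lies in a gap of length $G$ with probability at least $1/J$. There are at most $J$ heavy lengths.

Cut every gap of heavy length $G$, by a fixed rule, into $J$ tiles of lengths $\lfloor G/J\rfloor$ or $\lceil G/J\rceil$. Give these the types $(G,1),\dots,(G,J)$. Every other gap is one tile, whose type is its length. All tiles have length at least $L/(4J)$. The position of the origin in a gap of given length is uniform, so the probability $p_\tau$ that its tile has type $\tau$ is at most $2/J$.

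Assign a sequence $y^\tau\in\cY$ to each type. Put $Y=y^\tau_j$ when the origin is at position $j$ of a tile of type $\tau$.

{\em Proof of (a).} Choose the $y^\tau$ independently with law $\nu$. Let $E$ be the event that $[0,n)$ lies in one tile, so that $\mu(E)\ge1-4Jn/L$. For words $v,w$ of length $n$, consider
\[
\mu(E,\ R\hbox{ shows }v,\ Y\hbox{ shows }w).
\]
As a function of the labels, this is a sum over $\tau$ of independent terms with values in $[0,p_\tau]$. Its mean is $\nu(w)\mu(E,\ R\hbox{ shows }v)$, because $\nu$ is shift-invariant. Its variance is at most $\sum p_\tau^2\le2/J$. Some choice of labels therefore has $\ell^1$ error at most $C\sqrt{2/J}+8Jn/L$, where $C$ is the number of pairs $(v,w)$. Take $J$ large, and then $L$ large.

{\em Proof of (b) and (c).} We use at most $J^2+1$ kinds of marks. One kind marks the occurrences of the word and has scale $G=\lceil L/2\rceil$. For each type $(G,i)$, another kind marks the starts of the tiles of that type and has scale $G$. A mark of scale $G$ at time $t$ is decided by $R$ on $[t-3G,t+3G)$. Two marks of the same kind are at least $G$ apart.

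Let $V_t$ list the marks at time $t$. Then $V$ is a block code of $R$. The word of $V$ on a window determines all tile boundaries in it, and the types of all tiles that meet it except possibly the first and the last. On each of these two there are at most $K$ possibilities for $Y$, since $\cY$ is shift-invariant. Thus
\[
S_g((R,Y),N)\le K^2S_g((R,V),N),
\]
and (c) follows from Proposition 1(v).

Order the kinds by nondecreasing scale, and put $\eps_L=\sup_{m\ge L/2}S_g(R,m)/m$. The words of $(R,V)$ without marks contribute at most $S_g(R,N)$. Fix a kind $\kappa$ of scale $G$, and let $Z$ consist of $R$ and the marks of kinds up to $\kappa$. The words of $(R,V)$ whose highest kind is $\kappa$ contribute at most
\[
F=\sum_w g(p(w)),
\]
where $w$ runs over the words of $Z$ of length $N$ that contain a mark of kind $\kappa$.

If $N\ge G$, then $F\le S_g(R,7N)\le7\eps_LN$. If $N<G$, consider the windows $[iN,(i+1)N)$ with $0\le i<\lfloor G/N\rfloor$. The events ``$Z$ shows $w$ on window $i$'' are pairwise disjoint over all these $i$ and $w$, because $[0,G)$ contains at most one mark of kind $\kappa$. Each is decided by $R$ on $[-3G,4G)$. Stationarity and Proposition 1(i) give
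\[
\lfloor G/N\rfloor\,F\le S_g(R,7G)\le7\eps_LG .
\]
In both cases $F\le14\eps_LN$. Hence $S_g((R,V),N)\le S_g(R,N)+14(J^2+1)\eps_LN$ for all $N$. Since $\eps_L\to0$, this proves (b) for large $L$.
\end{proof}

\section*{Lemma 2 on infinitely many noises, and its proof}

Let $A$ be a finite alphabet. A {\em noise} is a stationary random sequence of maps $A\to A$ with finitely many possible realizations. Consider independent noises $Y^k$, $k>k_0\ge0$, with
\begin{equation}
\sum_{k>k_0}\Pr(Y_0^k\ne{\rm id})<\delta/2 .
\label{small}
\end{equation}
For a law $z$ on $A^N$ and $n\ge k_0$, draw a word from $z$ independently of the noises. At each site $t$ apply $Y^{n+1}_t,Y^{n+2}_t,\dots$ in this order. Almost surely only finitely many of these maps differ from the identity. Let $\Phi_nz$ be the law of the result.

{\bf Lemma 2:} Let $\Delta_N\ge0$ be continuous functions of laws on $A^N$. Suppose that for every $n\ge k_0$ and every sequence of laws $z_N$ on $A^N$,
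\begin{equation}
S_g[z_N]=o(N)\quad\Longrightarrow\quad\Delta_N(\Phi_nz_N)\to0 .
\label{robust}
\end{equation}
Let $R$ be as in Lemma 1, and let $P$ be a block code of $R$ with values in $A$. Then there is an $A$-valued observable $Q$ with $\mu(P\ne Q)<\delta$ whose laws $q_N$ on words of length $N$ satisfy $\Delta_N(q_N)\to0$.

\begin{proof}
We construct aperiodic observables $R^n$ with $S_g(R^n,N)=o(N)$, and functions $Q^n$ of $R^n$. Start with $R^{k_0}=(R,P)$ and $Q^{k_0}=P$. Write $q^n_N$ for the laws of $Q^n$, and put $e_n(N)=\Delta_N(\Phi_nq_N^n)$. By Eq.~(\ref{robust}), $e_n(N)\to0$ for each $n$.

Given $R^n$, let $K$ be the number of realizations of $Y^{n+1}$. There are $\eta_0>0$ and $N_0$ such that
\[
N\ge N_0,\quad S_g[z]\le\eta_0N\quad\Longrightarrow\quad\Delta_N(\Phi_{n+1}z)\le2^{-n},
\]
since otherwise some sequence of laws would violate Eq.~(\ref{robust}). Enlarge $N_0$ so that $e_n(N)\le2^{-n}$ and $K^2S_g(R^n,N)\le\eta_0N/2$ for $N\ge N_0$.

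Apply Lemma 1 to $R^n$ and the law of $Y^{n+1}$, with window length $N_0$ and
$\eta\le\min(\eta_0/(2K^2),\,2^{-n-2}\delta)$. The resulting observable $Y$ has maps as its values. Put $R^{n+1}=(R^n,Y)$ and $Q^{n+1}=Y(Q^n)$. Part (c) allows the induction to continue.

For $N\ge N_0$, part (b) gives $S_g(Q^{n+1},N)\le\eta_0N$, and so $e_{n+1}(N)\le2^{-n}$. For $N<N_0$, part (a) shows that $\Phi_{n+1}q^{n+1}_N$ is within $\eta$ of $\Phi_nq_N^n$. By continuity of $\Delta_N$, a sufficiently small $\eta$ gives
\[
\sup_N|e_{n+1}(N)-e_n(N)|\le2^{-n}.
\]

Moreover, $\mu(Q^{n+1}\ne Q^n)\le\Pr(Y_0^{n+1}\ne{\rm id})+2^{-n-2}\delta$. Thus $Q^n$ converges almost surely to some $Q$ with $\mu(P\ne Q)<\delta$. For fixed $N$ we have $\Phi_nq^n_N\to q_N$. So $\Delta_N(q_N)$ is a uniform limit of sequences that tend to $0$, and it tends to $0$ itself.
\end{proof}

\section*{Theorem 1 and proof}

{\bf Theorem 1:} Let $g$ be admissible with class $(c,d)\in\cN$. Let $R$ be an aperiodic observable with $S_g(R,N)=o(N)$, and let $P$ be a block code of $R$. For all $s,\delta>0$ there is an observable $Q$ satisfying Eq.~(\ref{main}). If $P$ has values in $\{0,1\}$, then $Q$ can be chosen with values in $\{0,1\}$. If $c=1$, one may alternatively choose $Q$ so that $P$ is a function of $Q$, and with either choice Eq.~(\ref{aep}) holds as well.

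\begin{proof}
{\em Shift registers.} For $k\ge2$ fix an irreducible polynomial $f_k$ of degree $k$ over $\mathbb F_2$. Let $V_k$ be the space of two-sided binary sequences obeying the linear recurrence with polynomial $f_k$. It is shift-invariant and has $2^k$ elements. Any $k$ consecutive entries of a uniform element are independent fair bits, and they determine the element.

For $N\ge k$, the annihilator of the restriction of $V_k$ to $[0,N)$ consists of the multiples of $f_k$ of degree less than $N$. For $j\ne k$, two such annihilators meet in the multiples of $f_jf_k$, a space of dimension $\max(0,N-j-k)$. Hence the two restrictions meet in dimension $\max(0,j+k-N)$. In particular,
\begin{equation}
V_j\hbox{ and }V_k\hbox{ share at most }2^{j+k-N}\hbox{ nonzero words of length }N\ge\max(j,k).
\label{share}
\end{equation}

By Lemma 2 it suffices to find noises with the property (\ref{robust}). Below, $n\ge k_0$ is fixed and $S_g[z_N]=o(N)$.

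{\em The case $c<1$.} Fix $\vartheta$ with $2^{c-1}<\vartheta<1$. If $x_0$ is small enough, the first scaling law gives $g(2x)\le2\vartheta g(x)$ for all $x>0$. For large $k$ define $x_k$ by $2^kg(x_k)=s$, and put $w_k=2^kx_k$. Then
\begin{equation}
2^Ng(2^{-N}w_k)\le s\,\vartheta^{k-N}\qquad(0\le N\le k).
\label{geo}
\end{equation}
Taking $N=0$ shows that $w_k$ decays geometrically, because $g(x)\ge xg(x_0)/x_0$ on $[0,x_0]$. Put $r_k=\sum_{j>k}w_j$.

Let $A$ consist of $0$, $1$ and the values of $P$. With probability $w_k/(1-r_k)$, the noise $Y^k$ overwrites the whole sequence by a uniform element of $V_k$. Otherwise it does nothing. Equation~(\ref{small}) holds for large $k_0$. The probability that no noise after the $k$th acts is the telescoping product $\prod_{j>k}(1-r_{j-1})/(1-r_j)=1-r_k$. Therefore
\[
\Phi_nz_N=(1-r_n)z_N+\sum_{k>n}w_k\lambda_{k,N},
\]
where $\lambda_{k,N}$ is uniform on the $2^{\min(k,N)}$ words of length $N$ of $V_k$. Subadditivity and Eq.~(\ref{geo}) give
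\[
S_g[\Phi_nz_N]\le S_g[z_N]+sN+\frac{s}{1-\vartheta}.
\]

For the lower bound let $t=\lceil\sqrt N\rceil$, and consider the indices $n<k\le N-t$. By Eq.~(\ref{share}), at least $2^k-1-2^{k+1-t}$ words of $V_k$ belong to no other $V_j$ in this range. Each has probability at least $x_k$. Thus
\[
S_g[\Phi_nz_N]\ge\sum_{n<k\le N-t}s\,(1-2^{-k}-2^{1-t})=sN-O(\sqrt N).
\]
This proves Eq.~(\ref{robust}) for $\Delta_N(p)=|S_g[p]/N-s|$.

{\em The case $c=1$, $d>1$.} We superpose randomly shifted periodic layers. A related device produces power-law entropies in D\k{e}bowski's multiperiodic processes \cite{Deb}.

The function $\psi$ is regularly varying with index $d$. So the least solution $H(x)$ of $\psi(H)=sx$ is regularly varying with index $\alpha=1/d<1$. For large $k$ put
\[
N_k=e^{\sqrt k},\qquad
b_k=\left\lceil\frac{\alpha(1-\alpha)H(N_k)}{2\sqrt k\,\ln2}\right\rceil,\qquad
m_k=\lceil N_k/b_k\rceil .
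\]
Then $m_k=N_k^{1-\alpha+o(1)}$ and $\sum_{N_k>x}1/m_k=x^{\alpha-1+o(1)}$. Since $\ln(N_{k+1}/N_k)\sim1/(2\sqrt k)$, Eq.~(\ref{kar}) gives
\begin{equation}
\sum_{k>n}\min\Big(b_k,\frac N{m_k}\Big)
\sim\frac{\alpha(1-\alpha)}{\ln2}\int^\infty H(x)\min\Big(1,\frac Nx\Big)\frac{dx}x
\sim\frac{H(N)}{\ln2}.
\label{sum}
\end{equation}

A flip changes one fixed binary digit of a value. We use the lowest digit to keep the values in $\{0,1\}$, or a digit that is zero in all values of $P$ to make $P$ a function of $Q$. Let $A$ consist of the values of $P$ and their flips. The noise $Y^k$ picks a uniform phase $\phi_k\in[0,m_k)\cap\mathbb Z$ and an independent uniform $v\in V_{b_k}$. It flips the sites $\phi_k+im_k$ with $v_i=1$. This noise is stationary, and Eq.~(\ref{small}) holds for large $k_0$. Write $p=\Phi_nz_N$ and $H=H(N)$.

For the upper bound fix $B$ with $B(1-\alpha)>d+2$. There are $O(\ln^2N)$ layers with $N_k\le N^B$. Each has at most $m_k2^{\min(b_k,\,1+N/m_k)}$ patterns of flips on $[0,N)$. By Eq.~(\ref{sum}), together they have at most $M=e^{(1+o(1))H}$ patterns. For large $N$, the other layers act on $[0,N)$ with probability at most $N^{-d-1}$. Proposition 1(i) and (ii) yield
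\[
S_g[p]\le\sum_wz_N(w)\,\psi(\ln M-\ln z_N(w))+N^{-d-1}\psi\big(N\ln|A|+(d+1)\ln N\big).
\]
The last term tends to $0$. For $u,v\ge0$ and $\eps>0$,
\[
\psi(u+v)\le\psi((1+\eps)u)+\psi((1+1/\eps)v)\le\psi((1+\eps)u)+C_\eps\psi(v),
\]
by regular variation and $\psi(0)>0$. Hence $S_g[p]\le\psi((1+\eps)\ln M)+C_\eps S_g[z_N]+o(1)$. Letting $N\to\infty$ and then $\eps\to0$ gives
\begin{equation}
\limsup_N S_g[p]/N\le s .
\label{up}
\end{equation}

For the lower bound call a layer high if $N_k\ge\sqrt N$. For each high layer select the first $\min(b_k,\lfloor N/m_k\rfloor)$ sites of its progression in $[0,N)$. The number of selections is $(1+o(1))H/\ln2$. Indeed, the other layers contribute $O(H(\sqrt N))$ to Eq.~(\ref{sum}), and rounding costs $\sum_k\min(1,N/m_k)=O(\ln^2N)$.

Call a selected site clean if it lies in the progression of no other high layer. Each selection fails to be clean with probability at most $\sum_{N_k\ge\sqrt N}1/m_k=o(1)$. By Markov's inequality, with probability $1-o(1)$ the phases give at least $(1-\eps)H/\ln2$ clean sites.

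Condition on such phases, on the input word, and on the layers that are not high. The flips made by the high layers at the clean sites are then independent fair bits. So every output word has conditional probability at most $e^{-(1-\eps)H}$. Let $I=-\ln p(w)$, with $w$ drawn from $p$. At most $e^{(1-2\eps)H}$ words have $I\le(1-2\eps)H$, and hence
\[
\Pr(I\le(1-2\eps)H)\le o(1)+e^{-\eps H}\to0 .
\]

The variable $U=\psi(I)/(sN)\ge0$ therefore satisfies $\max(1-U,0)\to0$ in probability. Its mean is $S_g[p]/(sN)$, so Eq.~(\ref{up}) forces $U\to1$ in $L^1$. By regular variation, $I/H\to1$ in probability. This proves Eq.~(\ref{robust}) for the continuous functions
\[
\Delta_N(p)=\Big|\frac{S_g[p]}N-s\Big|+\sum_wp(w)\min\Big(1,\Big|\frac{\ln p(w)}{H(N)}+1\Big|\Big),
\]
where we put $\Delta_N=0$ for the finitely many $N$ without a positive $H(N)$. Lemma 2 now gives Eqs.~(\ref{main}) and (\ref{aep}).
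\end{proof}

\section*{Two corollaries and their proofs}

{\bf Corollary 1:} Suppose that an admissible $g'$ of class $(c',d')\in\cN$ is attainable. Let $g$ be admissible with class $(c,d)\in\cN$, where $(c,d)\prec(c',d')$. Then for every $s>0$ the observables with $S_g(Q,N)/N\to s$ are dense.

\begin{proof}
A periodic observable of an ergodic system has finitely many records, and so has bounded entropy. An observable for which $S_{g'}$ is extensive is therefore aperiodic. By Proposition 1(iv), $S_g$ is subextensive for it. Apply Theorem 1 with $P=R$ equal to this observable.
\end{proof}

{\bf Corollary 2:} Consider an irrational rotation of $\mathbb R/\mathbb Z$, an admissible $g$ with class in $\cN$, and $s>0$. The observables with $S_g(Q,N)/N\to s$ are dense, and they include a binary generator.

\begin{proof}
Let $R$ be the indicator of $[0,1/2)$. The square-integrable functions of the record of an observable $Q$ are spanned by the characters among them, and these characters form a group. So if $Q$ is not a generator, it is invariant under translation by $1/k$ for some $k\ge2$. It is then invariant under translation by some number in $[1/3,1/2]$. Such a translation changes $R$ on a set of measure at least $2/3$. Hence every $Q$ with $\mu(Q\ne R)<1/3$ is a generator.

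In particular, $R$ is an aperiodic generator. It has at most $2N$ words of length $N$, so $S_g(R,N)\le\hat S_g(2N)=o(N)$. Apply Theorem 1 to the block codes of $R$, and to $R$ itself with $\delta=1/3$.
\end{proof}

\section*{Theorem 2 and proof}

{\bf Theorem 2:} For every admissible $g$ with class $(c,d)\in\cN$ there is a system with a binary generator $P$ such that

(i) every admissible function whose class lies in $\cN$ and precedes $(c,d)$ is attainable;

(ii) $\limsup_NS_g(Q,N)/N=\infty$ if $\mu(P\ne Q)<1/40$ or if $Q$ is a generator. The same holds for every admissible function of a later class.

\begin{proof}
{\em Construction.} For binary words $v,w$, form $v\times w$ by replacing each $0$ of $w$ by $v$ and each $1$ by the complement of $v$. This product is associative. Let $t_r=01\times\dots\times01$, with $r$ factors, be the Thue--Morse word of length $2^r$.

Start with the word $B_0=0$ of length $L_0=1$. Given $B_j$ of length $L_j$, put $\lambda_j=(j+1)L_j$ and $\ell_j=2^{r_j}L_j$, with $r_j$ still to be chosen. Let $k_j$ be the least $k\ge1$ with
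\begin{equation}
\hat S_g(\ell_j2^k)\ge\lambda_j\ell_jk .
\label{kj}
\end{equation}
It exists because $\hat S_g(W)/\ln W\to\infty$. It tends to infinity with $r_j$ because $\hat S_g(W)=o(W)$. Choose $r_j\ge2$ so that $k_j\ge10$ and $\lambda_j\le\ln\ln\ell_j$.

Choose a binary word $u_j$ of length $2^{k_j}$ in which any two subwords of length $16k_j$ at distinct positions differ in at least $4k_j$ and at most $12k_j$ places. Such a word exists. In a uniformly random word, the differences between two such subwords are independent fair bits. By Hoeffding's inequality a given pair fails with probability at most $2e^{-2k_j}$, and there are fewer than $4^{k_j}/2$ pairs. Put
\[
B_{j+1}=B_j\times t_{r_j}\times u_j,\qquad L_{j+1}=\ell_j2^{k_j}.
\]

Consider two-sided sequences $x$ together with nested decompositions, one for each $j$, into copies of $B_j$ and its complement. These form a nonempty compact shift-invariant set. Choose an ergodic measure on it. The position $\phi_j$ of the origin in its $j$th block is uniformly distributed, since the shift adds $1$ to it modulo $L_j$. Our system is the resulting process $x$, and $P=x_0$.

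{\em Proof of (ii).} Fix $j$, drop this index from $\ell_j,k_j,r_j$, and put $N=(16k+1)\ell$. Consider two subwords of length $N$, each taken from $B_{j+1}$ or its complement. Suppose that their starting positions $a\ne a'$ satisfy
\[
a\equiv a'\pmod{L_j},\qquad a-a'\not\equiv\ell/2\pmod\ell .
\]
We claim that they differ in at least $N/5$ places.

If $\ell$ divides $a-a'$, they contain $16k$ aligned blocks of length $\ell$. By the choice of $u_j$, at least $4k$ of the aligned pairs are complementary. This gives $4k\ell\ge N/5$ differences.

Otherwise $a-a'$ is an odd multiple of $b=2^iL_j$ for some $0\le i\le r-2$. Read in blocks of length $b$, the word $B_{j+1}$ is a concatenation of the patterns $0110$ and $1001$. The first subword contains at least $N/(4b)-2$ complete patterns. In each, the two middle blocks are equal. The two corresponding blocks of the other subword are complementary, because the shift is odd. Each pattern thus gives $b$ differences. The total is at least $N/4-2b\ge N/4-\ell/2\ge N/5$, which proves the claim.

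Now let $\mu(P\ne Q)<1/40$. Let $E$ be the event that $\phi_{j+1}\le L_{j+1}-N$ and that the records of $P$ and $Q$ on $[0,N)$ differ in fewer than $N/10$ places. Since $N/L_{j+1}\le1/4$, Markov's inequality gives $\Pr(E)\ge1/2$.

By the claim, on $E$ a given word of $Q$ is compatible with at most two values of $\phi_{j+1}$ in each residue class modulo $L_j$. So it meets $E$ in probability at most $y=2L_j/L_{j+1}$. Since $g$ is nondecreasing and $g(x)/x$ is nonincreasing, Proposition 1(iii) and Eq.~(\ref{kj}) give
\[
S_g(Q,N)\ge\frac{g(y)}{2y}\ge\frac{\hat S_g(L_{j+1})}{4L_j}\ge\frac{(j+1)\ell k}4\ge\frac{j+1}{68}\,N .
\]
This proves (ii) near $P$. Every generator has a block code within $1/40$ of $P$, so Proposition 1(v) covers generators. Proposition 1(iv) covers later classes. We also see that $P$ is aperiodic.

{\em Proof of (i).} Concatenations of a word of length $b$ and its complement have at most $b\,2^{\lceil N/b\rceil+1}$ subwords of length $N$. Let $W(N)$ be the number of words of $P$. For $L_j\le N\le\ell_j$, take $b=2^iL_j\in[N,2N)$. This gives $W(N)\le8N$.

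For $\ell_j<N<L_{j+1}$, the choices $b=\ell_j$ and $b=L_{j+1}$ give $W(N)\le8\ell_j2^m$, where $m=\min(\lceil N/\ell_j\rceil,k_j-1)$. By the minimality of $k_j$,
\[
\hat S_g(W(N))\le8\lambda_j\ell_jm\le16N\ln\ln N .
\]
Thus $W'=\max(W(N),N)$ satisfies $\hat S_g(W')\le16N\ln\ln N$ for all large $N$.

If $g_1$ has an earlier class, then $\hat S_{g_1}(W)\le\hat S_g(W)(\ln W)^{-\eta}$ for some $\eta>0$ and all large $W$. Hence $S_{g_1}(P,N)\le\hat S_{g_1}(W')=o(N)$. The block codes of $P$ are dense, and Theorem 1 applies to each of them.
\end{proof}

\section*{Theorem 3 and proof}

{\bf Theorem 3:} Consider the Gaussian system with a non-atomic spectral measure $\sigma$ of packing dimension $D>0$.

(i) For every $0<\beta<D$ there are an observable $P$ and $\delta>0$ such that
$\limsup_NS_{\rm BG}(Q,N)/N^\beta=\infty$ if $\mu(P\ne Q)<\delta$ or if $Q$ is a generator.

(ii) If $g$ is admissible with $0<c<1$, or with $c=1$ and $d>1/D$, then $g$ is not attainable. Moreover, $\limsup_NS_g(Q,N)/N=\infty$ for every generator $Q$.

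(iii) If $g$ is admissible with $c=1$ and $1<d<1/D$, then $g$ is attainable.

\begin{proof}
{\em Proof of (i).} Fix $\beta<\gamma<D$. Among the countable unions of closed sets of upper box dimension at most $\gamma$, choose one of largest $\sigma$-measure. Its complement $E$ has $\sigma(E)>0$. Every subset of $E$ of positive measure has upper box dimension greater than $\gamma$, since taking the closure does not change this dimension.

Choose an observable $P$ and a bounded real function $f$ on the integers with $\|X_0-f(P)\|_2^2<\sigma(E)/32$. For small $\delta$ the same strict inequality holds for $f(Q)$ whenever $\mu(P\ne Q)<\delta$. Fix such a $Q$. Let $\tau$ be the spectral measure of the real stationary sequence $X_t-f(Q_t)$, defined by its uncentered correlations. It is symmetric and has mass less than $\sigma(E)/32$.

Let $U$ be the union of all open arcs $J$ with $\tau(J)>\sigma(J)/16$. Any compact subset of $U$ has a finite cover by such arcs, and in a minimal cover no point lies in more than two of them. Hence $\sigma(U)$ is at most $32$ times the mass of $\tau$, and so $\sigma(E\setminus U)>0$.

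For $\sigma$-almost every $\theta$, the arc of length $r$ centered at $\theta$ has mass at least $r^2$ for all small $r$. This follows from the Borel--Cantelli lemma, because the dyadic arcs of generation $i$ with mass below $2^{-3i/2}$ have total mass at most $2^{-i/2}$.

We can therefore choose $r_0>0$ and a set $F\subset E\setminus U$ of positive measure, lying in a compact subarc of $(0,\pi)$ or of $(-\pi,0)$, such that for all $\theta\in F$
\begin{equation}
\tau(J)\le\sigma(J)/16\ \hbox{ for every open arc }J\ni\theta,\qquad
\sigma([\theta-r/2,\theta+r/2])\ge r^2\ \hbox{ for }r<r_0 .
\label{good}
\end{equation}
The upper box dimension of $F$ exceeds $\gamma$. So along a sequence $r\to0$, the set $F$ contains $n\ge r^{-\gamma}$ points $\theta_1,\dots,\theta_n$ that are more than $2r$ apart.

Fix a smooth even function $\chi$ that equals $1$ on $[0,1/2]$, is nonincreasing on $[0,\infty)$, and vanishes on $[1,\infty)$. Put
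\[
\chi_j(\theta)=\chi\Big(\frac{\theta-\theta_j}r\Big)+\chi\Big(\frac{\theta+\theta_j}r\Big)=\sum_ta_{j,t}e^{it\theta}.
\]
For small $r$ these $2n$ bumps have disjoint supports. The coefficients are real, and $|a_{j,t}|\le C_kr(1+r|t|)^{-k}$ for every $k$. Choose $\eta>0$ with $\gamma/(1+\eta)>\beta$. Put $N=\lceil r^{-1-\eta}\rceil$ and
\[
\xi_j=\sum_ta_{j,t}X_t,\qquad\zeta_j=\sum_{|t|\le N}a_{j,t}f(Q_t).
\]
The $\xi_j$ are independent centered Gaussian variables with variances $v_j=\int\chi_j^2\,d\sigma\ge r^2$.

Each nonempty set $\{\theta:\chi((\theta-\theta_j)/r)^2>\lambda\}$ with $\lambda>0$ is an open arc containing $\theta_j$. Integrate the first inequality of Eq.~(\ref{good}) over $\lambda$, and use the symmetry of $\sigma$ and $\tau$. This gives
\[
\Big\|\sum_ta_{j,t}(X_t-f(Q_t))\Big\|_2^2=\int\chi_j^2\,d\tau\le v_j/16 .
\]
The sum $\sum_{|t|>N}|a_{j,t}|$ is smaller than any power of $r$, uniformly in $j$. Hence for small $r$
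\[
\|\xi_j-\zeta_j\|_2\le\sqrt{v_j}/4+o(r)\le\sqrt{v_j}/2 .
\]

We finish with Shannon's rate--distortion bound \cite{CT}. Let $Z=(Q_{-N},\dots,Q_N)$, which determines all the $\zeta_j$, and let $h$ denote differential entropy. The entropy of $Z$ is at least its mutual information with $\xi=(\xi_j)$. Gaussian laws maximize $h$ at a given second moment. Thus
\[
S_{\rm BG}(Q,2N+1)\ge h(\xi)-h(\xi\,|\,Z)\ge\sum_{j=1}^n\big(h(\xi_j)-h(\xi_j-\zeta_j)\big)\ge n\ln2\ge r^{-\gamma}\ln2 .
\]
Since $r^{-\gamma}/N^\beta\to\infty$, this proves (i) near $P$. Every generator has a block code within $\delta$ of $P$, which proves (i) for generators. Letting $\beta\uparrow D$ gives Eq.~(\ref{lower}).

{\em Proof of (ii).} Choose $d'>1/D$, with $d'<d$ if $c=1$. Then $d'>1$, and $\psi(u)\ge\kappa u^{d'}$ for some $\kappa>0$ and all $u\ge0$. Jensen's inequality gives $S_g\ge\kappa S_{\rm BG}^{d'}$. Apply (i) with $\beta=1/d'$.

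{\em Proof of (iii).} Fix $D<\beta<1/d$. There are closed symmetric sets $F$ of upper box dimension less than $\beta$ with $\sigma(F)$ arbitrarily close to $1$. Let $X^F$ be the spectral projection of $X$ on $F$. It is a stationary Gaussian sequence on the same system, and $\|X_0-X_0^F\|_2^2=1-\sigma(F)$.

Functions of finitely many indicators ${\bf 1}\{X_t>a\}$ are dense among the observables. Since $X_t$ has a density, replacing $X$ by $X^F$ changes such a function with small probability when $\sigma(F)$ is close to $1$. So the block codes of the observables
\[
R=\big({\bf 1}\{X_0^F>a_1\},\dots,{\bf 1}\{X_0^F>a_q\}\big),\qquad q\ge1,\quad\sigma(F)>0,
\]
are dense. Each $R$ is nonconstant, and hence aperiodic by weak mixing. By Theorem 1 it remains to show that $S_g(R,N)=o(N)$.

For large $N$, divide $F$ into at most $N^\beta$ pieces, each inside an arc of length $1/N$. Put $m=\lceil\ln N\rceil$ and $\eps=1/m!$, which is smaller than any power of $1/N$. By Taylor's formula, on each piece every function $e^{it\theta}$ with $0\le t<N$ is within $\eps$ of a polynomial of degree less than $m$.

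Apply the spectral representation and take real parts. We obtain variables $\tilde X_t$ with $\|X^F_t-\tilde X_t\|_2\le\eps$. They are fixed linear combinations of $n\le2mN^\beta$ real random variables.

The variable $X^F_t$ has a bounded density, and $\Pr(|X_t^F-\tilde X_t|>\sqrt\eps)\le\eps$. So replacing $X^F$ by $\tilde X$ changes the word of $R$ on $[0,N)$ with probability $O(N\sqrt\eps)$. This is at most $N^{-d-1}$ for large $N$.

The word computed from $\tilde X$ records membership in $qN$ half-spaces of $\mathbb R^n$. By the usual bound on the cells of a hyperplane arrangement, it takes at most $M=(qN+1)^n$ values. Thus $\ln M=O(N^\beta\ln^2N)$. Proposition 1(i) and (ii) give
\[
S_g(R,N)\le\psi(\ln M)+N^{-d-1}\psi\big(qN\ln2+(d+1)\ln N\big)\le N^{\beta d+o(1)}.
\]
This is $o(N)$, because $\beta d<1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{HT} R. Hanel and S. Thurner, Europhys. Lett. {\bf 93}, 20006 (2011); arXiv:1005.0138.
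\bibitem{HT2} R. Hanel and S. Thurner, Europhys. Lett. {\bf 96}, 50003 (2011).
\bibitem{KHT} J. Korbel, R. Hanel and S. Thurner, New J. Phys. {\bf 20}, 093007 (2018).
\bibitem{Korbel} J. Korbel, {\em Foundations of entropy in complex systems}, arXiv:2606.16312.
\bibitem{Blume} F. Blume, Ergodic Theory Dynam. Systems {\bf 17}, 45 (1997).
\bibitem{Fal} F. Falniowski, {\em On the connections of generalized entropies with Shannon and Kolmogorov--Sinai entropies}, arXiv:1302.6403, Theorem 2.3.
\bibitem{TV} F. Takens and E. Verbitski, Nonlinearity {\bf 11}, 771 (1998).
\bibitem{Fal2} F. Falniowski, {\em Possible generalized entropy convergence rates}, arXiv:1309.6246.
\bibitem{KT} A. Katok and J.-P. Thouvenot, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 33}, 323 (1997).
\bibitem{Fer} S. Ferenczi, Israel J. Math. {\bf 100}, 189 (1997).
\bibitem{KKW} A. Kanigowski, A. Katok and D. Wei, {\em Survey on entropy-type invariants of sub-exponential growth in dynamical systems}, arXiv:2004.04655.
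\bibitem{Adams} T. Adams, {\em Genericity and rigidity for slow entropy transformations}, arXiv:2006.15462.
\bibitem{Keane} M. Keane, Z. Wahrsch. Verw. Gebiete {\bf 10}, 335 (1968).
\bibitem{CFS} I. P. Cornfeld, S. V. Fomin and Ya. G. Sinai, {\em Ergodic Theory} (Springer, 1982), Ch.~14.
\bibitem{Falconer} K. Falconer, {\em Techniques in Fractal Geometry} (Wiley, 1997).
\bibitem{GSB} I. Guarneri and H. Schulz-Baldes, Math. Phys. Electron. J. {\bf 5}, paper 1 (1999).
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, {\em Regular Variation} (Cambridge University Press, 1987).
\bibitem{Krieger} W. Krieger, Ergodic Theory Dynam. Systems {\bf 2}, 195 (1982).
\bibitem{FW} N. J. Fine and H. S. Wilf, Proc. Amer. Math. Soc. {\bf 16}, 109 (1965).
\bibitem{Deb} \L. D\k{e}bowski, {\em Multiperiodic processes: ergodic sources with a sublinear entropy}, arXiv:2302.09049.
\bibitem{CT} T. M. Cover and J. A. Thomas, {\em Elements of Information Theory}, 2nd ed. (Wiley, 2006), Ch.~10.
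\end{thebibliography}

\end{document}
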